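# On the number of skeletons of a family of low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds are given for the number of skeletons needed to compress every member of a family of $m\times n$ matrices of rank $k<m\le n$. The family depends on $d$ parameters, and the projectors onto its row and column spaces obey a fixed Hölder bound of order $\alpha$ in the Frobenius norm. As $n\to\infty$, the worst-case number of skeletons is of order $1$ if $d<2\alpha$, of order $\log^* n$ if $d=2\alpha$, and of order $\log\log n$ if $d>2\alpha$, uniformly in $k$ and $m$. The leading constant is determined in the limit of slow variation. When the Hölder bound holds only in the spectral norm, a single enlarged skeleton serves the whole family. It has $O(k)$ rows and columns if $d<2\alpha$, and $O(k(\log k+\log\log n))$ in all cases.

**Key words.** interpolative decomposition, parameter-dependent matrices, volume sampling

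**AMS subject classifications.** 65F55, 15A23, 60G17

## 1. Introduction

Low rank matrices often come in families, indexed by a frequency, a position, or a shape. Cheng, Gimbutas, Martinsson, and Rokhlin [4] showed that an $m\times n$ matrix of rank $k$ can be written as

$$A=\Pi_{\rm L}\begin{bmatrix}I\\ S\end{bmatrix}A(\mathcal I,\mathcal J)\,[\,I\mid T\,]\,\Pi_{\rm R}^*,\tag{1.1}$$

where $\Pi_{\rm L},\Pi_{\rm R}$ are permutations, $|\mathcal I|=|\mathcal J|=k$, and

$$\|S\|_{\rm F}\le\kappa\sqrt{k(m-k)},\qquad \|T\|_{\rm F}\le\kappa\sqrt{k(n-k)}\tag{1.2}$$

with $\kappa=1$. In their concluding section they observe that the skeleton $(\mathcal I,\mathcal J)$ can often be reused across a collection of matrices, and that a global skeleton can be enlarged when it fails. We ask how many skeletons a family needs, and how large a global skeleton must be.

Several lines of work are related. Localized empirical interpolation [11] stores different index sets for different parameter regions. Park and Nakatsukasa [10] reuse indices adaptively; they suggest that a fixed pair of index sets should work when the singular vectors change gradually, but do not pursue the matter. Kressner and Lam [9] analyze a dense Gaussian sketch that is held fixed as the parameter varies. Universal discretization [5] finds common sampling points for finite collections of subspaces. We know of no earlier bound for our question beyond the one from perturbation theory, which is a power of $n$.

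In this paper, the row and column spaces depend on $d$ parameters with Hölder smoothness $\alpha$, measured in the Frobenius norm. We show that for any fixed $\kappa>1$ the worst-case number of skeletons is of order

$$\omega(n)=\begin{cases}1,& d<2\alpha,\\ \log^* n,& d=2\alpha,\\ \dfrac{\log\log n}{\log\gamma},\quad \gamma=\dfrac{d}{d-2\alpha},& d>2\alpha.\end{cases}\tag{1.3}$$

Logarithms are to base 2, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1. Thus a Lipschitz family needs a bounded number of skeletons if it has one parameter, about $\log^*n$ if it has two, and about $\log\log n$ if it has more.

The rank does not enter (1.3). For sufficiently slow variation and large $n$, the worst-case number is within any prescribed factor of $\omega(n)$ itself. In particular, gradual change guarantees a single skeleton when $d<2\alpha$. When $d\ge2\alpha$, no positive bound on the rate of change, independent of $n$, does so.

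*Remark 1.* We assume that the rank is exactly $k$. If $A$ satisfies (1.1), then the same $S$, $T$, and skeleton reproduce $A+E$ with spectral error at most $\bigl(1+\sqrt{(1+\|S\|_2^2)(1+\|T\|_2^2)}\bigr)\|E\|_2$. The perturbation $E$ may depend on the parameters arbitrarily.

Section 2 collects notation and auxiliary facts. Section 3 states the principal theorem, develops the probabilistic estimates, and proves the lower bound. Section 4 gives a sampling procedure that attains the upper bound. Section 5 treats global skeletons, and section 6 lists what remains open.

## 2. Preliminaries

Throughout, $1\le k<m\le n$ and $n\ge4$. We fix $d\ge1$ and $\alpha>0$, and put $D=[0,1]^d$, $r=\lceil\alpha\rceil-1$, and $\bar\alpha=\min(\alpha,1)$. The maximum norm on $\mathbb R^d$ is denoted by $|\cdot|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\alpha$, and $\kappa$.

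A $C^r$ map $F$ from $D$ (or $\mathbb R^d$) into a finite-dimensional normed space is *$L$-regular* if

$$\|\partial^\beta F\|\le L^{|\beta|}\ \ (1\le|\beta|\le r),\qquad \|\partial^\beta F(t)-\partial^\beta F(s)\|\le L^\alpha|t-s|^{\alpha-r}\ \ (|\beta|=r).$$

For $\alpha=1$, this says that $F$ is $L$-Lipschitz. In general it implies

$$\|F(t)-F(s)\|\le d\,(L|t-s|)^{\bar\alpha}.\tag{2.1}$$

Restricting $F$ to a cube of side $1/M$ and rescaling replaces $L$ by $L/M$.

A family $A(t)$, $t\in D$, of complex $m\times n$ matrices of rank $k$ is *$L$-regular* in a given norm if the orthogonal projectors onto the ranges of $A(t)$ and $A(t)^*$ are. A *skeleton* is a pair $(\mathcal I,\mathcal J)$ of $k$-element index sets. It is *nonsingular* for $A$ if $A(\mathcal I,\mathcal J)$ is invertible, and *$\kappa$-stable* if (1.2) holds as well.

Let $V$ be an $n\times k$ basis of the range of $A^*$, let $P$ be the projector onto that range, and let $\psi_{\mathcal J}=\det V(\mathcal J,:)$. Then $T^*=V(\mathcal J^c,:)V(\mathcal J,:)^{-1}$. Write $\mathcal J'\sim\mathcal J$ for the $k(n-k)$ sets obtained from $\mathcal J$ by exchanging one index. Cramer's rule gives the first of the following identities, and taking $V$ orthonormal gives the second:

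$$\|T\|_{\rm F}^2=\sum_{\mathcal J'\sim\mathcal J}\frac{|\psi_{\mathcal J'}|^2}{|\psi_{\mathcal J}|^2},\qquad k+\|T\|_{\rm F}^2=\operatorname{tr}P(\mathcal J,\mathcal J)^{-1}.\tag{2.2}$$

The same statements hold for $S$, $\mathcal I$, and the range of $A$. A skeleton is nonsingular exactly when the two minors indexed by $\mathcal I$ and $\mathcal J$ are nonzero.

**Lemma 1.** *Let $F$ be $L$-regular, with values in a convex set on which the derivatives of $\Phi$ of orders $1,\dots,r+1$ are bounded by $B$. Then $\Phi\circ F$ is $CL$-regular, with $C=C(d,\alpha,B)$. In particular, this holds with $C=C(d,\alpha)$ if $\|F\|\le1/4$ and $\Phi$ is holomorphic and bounded by $2$ on the ball $\|x\|<1/2$.*

*Proof.* The case $r=0$ is immediate. Otherwise, $\partial^\beta(\Phi\circ F)$ is a sum of boundedly many terms $\Phi^{(p)}(F)[\partial^{\beta_1}F,\dots,\partial^{\beta_p}F]$ with $\sum\beta_i=\beta$, each of norm $O(L^{|\beta|})$. This also gives the Hölder condition when $L|t-s|>1$. When $L|t-s|\le1$, each factor changes by at most $C(L|t-s|)^{\alpha-r}$ times its bound. The last assertion follows from Cauchy's estimates, which do not depend on the dimension. ∎

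The next lemma is the reason that $k$ is absent from (1.3).

**Lemma 2.** *Let $P(t)$ be orthogonal projectors of rank $k$ that are $L$-regular in the Frobenius norm, with $dL^{\bar\alpha}\le1/4$. Then their ranges have bases $V(t)$, with $V(0)$ orthonormal, whose vector of minors $\psi(t)$ is $CL$-regular in the Euclidean norm. Moreover, $\|\psi(0)\|=1$.*

*Proof.* Let $V_0$ be an orthonormal basis of the range of $P(0)$. For a complex matrix $E$ with $\|E\|_{\rm F}<1/2$, put

$$V=(V_0+EV_0)(I+V_0^*EV_0)^{-1}=V_0+Z,\qquad Z=(I-P(0))EV_0(I+V_0^*EV_0)^{-1}.$$

Then $V_0^*Z=0$ and $\|Z\|_{\rm F}<1$. The minors of $V$ are holomorphic in $E$. By the Cauchy–Binet formula, the sum of their squared moduli is $\det(I+Z^*Z)\le e$. For $E=P(t)-P(0)$ we have $V_0+EV_0=P(t)V_0$, so $V$ spans the range of $P(t)$. Now apply (2.1) and Lemma 1. ∎

Section 5 uses the following extension of the theorem of Batson, Spielman, and Srivastava [3]. It is [6, Theorem 3] with accuracy $1/2$.

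**Theorem 1** (de Carli Silva, Harvey, and Sato). *Given Hermitian positive semidefinite $K\times K$ matrices $B_1,\dots,B_n$, there are weights $y_\rho\ge0$, of which $O(K)$ are nonzero, such that $\sum B_\rho\preceq\sum y_\rho B_\rho\preceq\frac32\sum B_\rho$.*

## 3. Analytical apparatus

Our main result is the following.

**Theorem 2.** *Fix $\kappa>1$, and measure regularity in the Frobenius norm.*

(a) *For every $L$-regular family there is a list of at most $C\lceil L\rceil^d\omega(n)$ skeletons that contains, for each $t\in D$, a $\kappa$-stable skeleton of $A(t)$.*

(b) *For every $\epsilon>0$ there are $L_\epsilon>0$ and $n_\epsilon$, depending only on $\epsilon,d,\alpha,\kappa$, such that $(1+\epsilon)\omega(n)$ skeletons suffice whenever $L\le L_\epsilon$ and $n\ge n_\epsilon$.*

(c) *For every $L>0$ there are real $L$-regular families for which any list containing a nonsingular skeleton of each $A(t)$ has at least $(1-o(1))\lceil cL\rceil^d\omega(n)$ members. Here $n\to\infty$ with $L$ fixed, and the estimate is uniform in $k$ and $m$.*

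Subsection 3.1 prepares the proofs of (a) and (b), which are completed in section 4. Part (c) is proved in subsection 3.2.

### 3.1. Seminorms along a regular map

Let $G_j=2^{-j}\{0,\dots,2^j-1\}^d$, and let $t_j$ be the result of rounding $t\in D$ down to $G_j$. Let $F$ be $L$-regular with $L\le1$, and let $F_g$ be its Taylor polynomial of degree $r$ at $g$. For a seminorm $\nu$ and $g\in G_j$, define

$$\Gamma_j(g)=\sum_{1\le|\beta|\le r}\nu\bigl(2^{-j|\beta|}\partial^\beta F(g)\bigr),\qquad \Delta_j(g)=\sum_{|\beta|\le r}\nu\bigl(2^{-j|\beta|}\partial^\beta(F_g-F_{g_{j-1}})(g)\bigr),$$

the latter for $j\ge1$. The arguments of $\nu$ in $\Gamma_j$ have norm at most $L2^{-j}$. By Taylor's theorem, those in $\Delta_j$ have norm at most $CL^\alpha2^{-\alpha j}$. Telescoping the sequence $F_{t_j}(t)$, which converges to $F(t)$, gives

$$\nu\bigl(F(t)-F(t_h)\bigr)\le\Gamma_h(t_h)+\sum_{j>h}\Delta_j(t_j).\tag{3.1}$$

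If $t\in G_l$ with $l\ge h$, the sum can be stopped at $j=l$.

For $d<2\alpha$ we need only the argument behind Kolmogorov's continuity theorem.

**Lemma 3.** *If $d<2\alpha$, there are vectors $x_1,x_2,\dots$ with $\sum\|x_i\|^2\le CL^{2\bar\alpha}$ such that $\nu(F(t)-F(0))^2\le\sum_i\nu(x_i)^2$ for every $t\in D$ and every seminorm $\nu$.*

*Proof.* By (3.1) and the Cauchy–Schwarz inequality,

$$\nu(F(t)-F(0))^2\le C\Bigl(\Gamma_0(0)^2+\sum_{j\ge1}\sum_{g\in G_j}j^2\Delta_j(g)^2\Bigr).$$

Take for the $x_i$ the arguments of $\nu$ in $\Gamma_0(0)$, multiplied by $C$, and those in $\Delta_j(g)$, multiplied by $Cj$. The series $\sum j^22^{dj}4^{-\alpha j}$ converges. ∎

For $d\ge2\alpha$ that series diverges, and a single random seminorm cannot be controlled at all points. The next lemma shows that very few independent seminorms can be large at the same point.

**Lemma 4.** *Let $d\ge2\alpha$ and $\epsilon>0$. There is $C_\epsilon=C(d,\alpha,\epsilon)$ with the following property. Let $F$ be $1$-regular, and let $\nu_1,\dots,\nu_q$, $q\ge2$, be independent random seminorms with $\mathbb E\,\nu_i(x)^2\le B\|x\|^2$ for all $x$, where $B\ge1$. Let $h\ge C_\epsilon\log(qB)$ be an integer. Then, with probability at least $1-1/q$,*

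$$\#\{i:\nu_i(F(t)-F(t_h))>1\}\le(1+\epsilon)\,\omega(2^l)+C_\epsilon\tag{3.2}$$

*for all $l\ge h$ and all $t\in G_l$.*

*Proof.* We may assume that $h\ge100$. For given $i$ and $g\in G_h$, the probability that $\Gamma_h(g)>1/2$ for $\nu_i$ is at most $CB4^{-h}$. The probability that this happens for $d$ different indices at some $g$ is therefore at most

$$2^{dh}(CqB4^{-h})^d=(CqB2^{-h})^d.\tag{3.3}$$

Say that $i$ *marks* $(j,g)$, where $j>h$ and $g\in G_j$, if $\Delta_j(g)>j^{-2}$ for $\nu_i$. This has probability at most $CBj^44^{-\alpha j}$.

Suppose that the event in (3.3) does not occur, and let $t\in G_l$. Since $\sum_{j>h}j^{-2}<1/2$, it follows from (3.1) that all but fewer than $d$ of the indices counted in (3.2) mark some $(j,t_j)$ with $h<j\le l$. Choose one such level for each of these indices, and sort the levels as $j_1\le\dots\le j_N\le l$. We show that this sequence grows rapidly.

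*The case $d>2\alpha$.* Put $\gamma_1=\gamma^{1/(1+\epsilon)}$. Since $2\alpha/(d-2\alpha)=\gamma-1$ and $\sum_{b\ge1}\gamma_1^{-b}>1/(\gamma-1)$, we can fix $p\ge2$ and $\eta>0$ with

$$\frac{2\alpha}{d-2\alpha+\eta}\sum_{b=1}^{p-1}\gamma_1^{-b}\ge1.\tag{3.4}$$

Consider the event that there are distinct indices $i_1,\dots,i_p$, levels $h<u_1\le\dots\le u_p=j$, and a point $g\in G_j$, such that each $i_b$ marks $(u_b,g_{u_b})$ and $2\alpha\sum_b u_b\ge(d+\eta)j$. By independence, its probability is at most

$$\sum_{j>h}2^{dj}\,(CqBj^5)^p\,2^{-(d+\eta)j}=(CqB)^p\sum_{j>h}j^{5p}2^{-\eta j}.\tag{3.5}$$

Outside this event, for every $a\ge p$,

$$(d-2\alpha+\eta)\,j_a>2\alpha\,(j_{a-1}+\dots+j_{a-p+1}).$$

By (3.4) and induction, $j_a\ge\gamma_1^{a-p}$ for all $a$. Hence $N\le p+(1+\epsilon)\log l/\log\gamma$.

*The case $d=2\alpha$.* Consider the event that there are $i\ne i'$, levels $h<j\le j'\le2^{dj/10}$, and $g\in G_{j'}$, such that $i$ marks $(j,g_j)$ and $i'$ marks $(j',g)$. The number $2^{dj'}$ of points cancels the factor $4^{-\alpha j'}$. The probability is therefore at most

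$$(CqB)^2\sum_{j>h}j^42^{-dj}\sum_{j'\le2^{dj/10}}j'^4\le(CqB)^2\sum_{j>h}j^42^{-dj/2}.\tag{3.6}$$

Outside this event, $j_{a+1}>2^{j_a/10}$. Since $j_a\ge100$, this implies $j_{a+1}/20>2^{j_a/20}$, and so $N\le\log^*l$.

If $C_\epsilon$ is large enough, each of (3.3), (3.5), and (3.6) is at most $1/(2q)$. ∎

### 3.2. Families that need many skeletons

We begin with rank one. The building block below is the usual cutoff showing that points have zero Sobolev capacity when $d\ge2\alpha$; see [1]. Fix a smooth function $0\le\phi\le1$ on $\mathbb R^d$ that equals 1 for $|x|\le1/4$ and is supported in $|x|<1/2$.

**Lemma 5.** *Let $d\ge2\alpha$ and $\lambda>0$. For every $n$ there is a smooth, $\mathbb Z^d$-periodic, $\lambda$-regular map $u:\mathbb R^d\to\mathbb R^n$ with $3/4\le\|u\|\le1$, such that any set of at most $\omega(n)-C_\lambda$ coordinates of $u$ has a common zero. Here $C_\lambda=C(d,\alpha,\lambda)$.*

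*Proof.* Given integers $a\ge0$ and $K\ge1$, put $w=a+K+2$. We use vectors indexed by $y\in G_w$, with the root mean square norm. Define

$$z=\frac1K\sum_{j=a+1}^{a+K}z_j,\qquad z_j(x)_y=\sum_{v\in\mathbb Z^d}\phi\bigl(2^j(x-y-v)\bigr).$$

Then $0\le z(x)_y\le1$, and $z(x)_y=1$ whenever $x$ is within $2^{-w}$ of $y$ modulo $\mathbb Z^d$.

At any $x$, at most a fraction $2^{-dj}$ of the coordinates of $\partial^\beta z_j$ are nonzero. With $\theta=2^{-a(d/2-\alpha)}$, we obtain

$$\|\partial^\beta z_j\|\le C2^{j(|\beta|-d/2)}\le C\theta\,2^{j(|\beta|-\alpha)},\qquad|\beta|\le r+1.$$

Summing over $j$ gives $\|\partial^\beta z\|\le C\theta/K$ for $|\beta|\le r$. If $\alpha$ is not an integer, the same bound holds for the Hölder constants of the derivatives of order $r$, because

$$\sum_j2^{j(r-\alpha)}\min(1,2^j\xi)\le C\xi^{\alpha-r}\qquad(\xi>0).$$

If $\alpha$ is an integer and $|\beta|=\alpha$, then $\partial^\beta z_j(x)_y$ vanishes unless the periodic distance from $x$ to $y$ lies strictly between $2^{-j-2}$ and $2^{-j-1}$. The vectors $\partial^\beta z_j(x)$ are then orthogonal, so $\|\partial^\beta z\|\le C\theta K^{-1/2}$. In both cases, the supremum norms of $z$ and its derivatives up to order $r$, and the Hölder constants, are at most $C_1\theta K^{-1/2}$. We call their maximum the $C^\alpha$ norm.

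Fix a small $\mu\le1/4$ and set $\tau_0=0$. For $s=1,2,\dots$, choose $a$ and $K$ so that

$$C_1\,2^{\alpha\tau_{s-1}}\theta K^{-1/2}\le\mu2^{-s},\tag{3.7}$$

and put $w_s=a+K+2$, $\tau_s=\tau_{s-1}+w_s$, and $z^{(s)}(t)=z(2^{\tau_{s-1}}t)$. The $C^\alpha$ norm of $z^{(s)}$ is at most $\mu2^{-s}$. With $\mathbf 1$ denoting a vector of ones, define

$$u=(\mathbf 1-z^{(1)})\otimes\cdots\otimes(\mathbf 1-z^{(N)}).$$

This vector has $2^{d\tau_N}$ coordinates, and its norm lies in $[1-\mu,1]$.

The tuple $(z^{(1)},\dots,z^{(N)})$ is $\mu^{1/\alpha}$-regular in the norm $\sum_s\|z^{(s)}\|$. The tensor product is a holomorphic function of the tuple, bounded by $e^{1/2}$ on the ball of radius $1/2$. By Lemma 1, $u$ is $\lambda$-regular if $\mu$ is small enough, independently of $N$.

Now take any $N$ coordinates $y^1,\dots,y^N$ of $u$, where $y^i=(y^i_1,\dots,y^i_N)$, and put

$$t=\sum_{s=1}^N2^{-\tau_{s-1}}y^s_s.$$

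Modulo $\mathbb Z^d$, the point $2^{\tau_{s-1}}t$ is within $2^{-w_s}$ of $y^s_s$. The $s$th factor of $u(t)_{y^s}$ therefore vanishes, and $t$ is a common zero of the $N$ coordinates.

It remains to estimate $\tau_N$. If $d>2\alpha$, take $K=1$ and the least $a$ satisfying (3.7). Then $\tau_s\le\gamma\tau_{s-1}+O(s)$, so $\tau_N=O(\gamma^N)$.

If $d=2\alpha$, take $a=0$ and the least $K$ satisfying (3.7). Since $s\le\tau_{s-1}+1$, we have $\tau_s+1\le2^{b(\tau_{s-1}+1)}$ for a constant $b\ge2$. The numbers $\xi_s=2b(\tau_s+1)$ then satisfy $\xi_s\le2^{\xi_{s-1}}$, so $\log^*\tau_N\le N+O(1)$.

In both cases $2^{d\tau_N}\le n$ for $N=\lfloor\omega(n)-C_\lambda\rfloor$, provided $N\ge1$; otherwise a constant $u$ will do. Finally, rescale $u$ to pass to the Euclidean norm, and pad it with zeros. ∎

Call a set of coordinates *sufficient* for a map $v$ if these coordinates have no common zero in $D$.

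**Lemma 6.** *For every $L>0$ there are maps $v:D\to\mathbb R^n\setminus\{0\}$ such that $p=vv^*/\|v\|^2$ is $L$-regular in the Frobenius norm, and every sufficient set has at least $(1-o(1))\lceil cL\rceil^d\omega(n)$ elements as $n\to\infty$.*

*Proof.* After multiplication by a smooth cutoff in $\|v\|^2$, the map $v\mapsto vv^*/\|v\|^2$ has bounded derivatives on the unit ball, with bounds independent of $n$. By Lemma 1, it increases the regularity constant by at most a factor $C$ when $1/2\le\|v\|\le1$.

Let $u$ be given by Lemma 5 if $d\ge2\alpha$, and let it be a constant unit vector otherwise. Put $M=\lceil cL\rceil$. If $M=1$, take $v=u$ with $\lambda$ small.

If $M\ge2$, divide $D$ into $M^d$ equal cubes $Q$ with centers $t_Q$. Reserve one coordinate vector $e_0$, and assign to each $Q$ its own block of $\lfloor(n-1)/M^d\rfloor$ other coordinates. Let $u_Q$ be the map $u$, with $\lambda=1$, on that block. On $Q$, put

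$$v=(1-\phi(x))\,e_0+\phi(x)\,u_Q(2x),\qquad x=M(t-t_Q).$$

Near the faces of the cubes, $v=e_0$. Thus $v$ is $CM$-regular, and $1/2\le\|v\|\le1$. Since $M\le2cL$, the projector is $L$-regular if $c$ is small.

On $|x|\le1/4$ we have $v=u_Q(2x)$, and $2x$ covers a full period. A sufficient set therefore contains at least $(1-o(1))\omega(n)$ coordinates from every block. ∎

*Proof of Theorem 2(c).* If $k\le n/2$, apply Lemma 6 on $n-k+1$ coordinates and set $P=p\oplus I_{k-1}$. The set $\mathcal J$ of a nonsingular skeleton must consist of the last $k-1$ indices and one index at which $v(t)\ne0$.

If $k>n/2$, apply Lemma 6 on $k+1$ coordinates and set $P=(I-p)\oplus0$. Now $\mathcal J$ must consist of these $k+1$ indices, with one omitted at which $v(t)\ne0$.

In either case, let the first $k$ rows of $A(t)$ be a basis of the range of $P(t)$, and let the other rows be zero. The column space is constant, so the family is $L$-regular. A list of skeletons serving all $t$ yields a sufficient set that is no larger than the list. Since $v$ has at least $n/2$ coordinates, (c) follows. ∎

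## 4. Numerical apparatus

We now describe a procedure that produces the lists in Theorem 2. When $L$ is small, it uses only the matrix $A(0)$. Choose $\delta\in(0,1)$ so that

$$\kappa_1=\frac{1+2\delta}{1-\delta}<\min(\kappa,2).$$

The first step is to compute an orthonormal basis $V_0$ of the range of $A(0)^*$. The second is to draw $\mathcal J$ with probability $|\det V_0(\mathcal J,:)|^2$, repeating until $\|T\|_{\rm F}\le(1+\delta)\sqrt{k(n-k)}$ for $A(0)$. This is volume sampling [7]; its use for bounding inverses of submatrices is as in [2]. The third step is to draw $\mathcal I$ in the same way from the range of $A(0)$. The list consists of independent pairs $(\mathcal I,\mathcal J)$ obtained in this manner.

*Proof of Theorem 2(a) and (b).* We prove (b) first, assuming $\epsilon\le1$ and $dL^{\bar\alpha}\le1/4$. Let $\psi(t)$ be given by Lemma 2 for the range of $A(t)^*$. On vectors indexed by $k$-element sets, define the seminorms

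$$a_{\mathcal J}(x)=|x_{\mathcal J}|,\qquad b_{\mathcal J}(x)=\Bigl(\frac1{k(n-k)}\sum_{\mathcal J'\sim\mathcal J}|x_{\mathcal J'}|^2\Bigr)^{1/2}.$$

They satisfy $\sum_{\mathcal J}a_{\mathcal J}(x)^2=\sum_{\mathcal J}b_{\mathcal J}(x)^2=\|x\|^2$. By (2.2), $\|T\|_{\rm F}/\sqrt{k(n-k)}$ equals the ratio $b_{\mathcal J}/a_{\mathcal J}$ evaluated at $\psi(t)$.

At $t=0$, the square of this ratio has mean at most 1 under volume sampling. Each draw is therefore accepted with probability at least $\pi_0=1-(1+\delta)^{-2}$. For the accepted set, the seminorm

$$\nu_{\mathcal J}(x)=\frac{a_{\mathcal J}(x)+b_{\mathcal J}(x)}{\delta\,a_{\mathcal J}(\psi(0))}$$

satisfies $\mathbb E\,\nu_{\mathcal J}(x)^2\le4\delta^{-2}\pi_0^{-1}\|x\|^2$. If $\nu_{\mathcal J}(\psi(t)-\psi(0))\le1$, then

$$a_{\mathcal J}(\psi(t))\ge(1-\delta)\,a_{\mathcal J}(\psi(0)),\qquad b_{\mathcal J}(\psi(t))\le(1+2\delta)\,a_{\mathcal J}(\psi(0)),$$

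and so $\|T\|_{\rm F}\le\kappa_1\sqrt{k(n-k)}$ at $t$.

Repeat this construction for $\mathcal I$. Let $F(t)$ be the concatenation of the two vectors of minors, and let $\nu$ be the sum of the two seminorms. Then $F$ is $CL$-regular, $\mathbb E\,\nu(x)^2\le C\|x\|^2$, and

$$\nu(F(t)-F(0))\le1\ \Longrightarrow\ (\mathcal I,\mathcal J)\text{ is }\kappa_1\text{-stable for }A(t).\tag{4.1}$$

We take $L$ small enough that $F$ is 1-regular.

If $d<2\alpha$, Lemma 3 gives $\mathbb E\sup_t\nu(F(t)-F(0))^2\le CL^{2\bar\alpha}$. This is less than 1 for small $L$, so a single skeleton serves all of $D$.

If $d\ge2\alpha$, draw $q=\lfloor(1+\epsilon)\omega(n)\rfloor$ skeletons, with seminorms $\nu_1,\dots,\nu_q$. Put

$$h=\lceil\sqrt q\,\rceil,\qquad l=\lceil5\bar\alpha^{-1}\log n\rceil,$$

and note that $\omega(2^l)=\omega(n)+O(1)$. For large $n$, Lemma 4 applies to the seminorms $2\nu_i$, with $\epsilon/4$ in place of $\epsilon$. Thus, with probability tending to 1, each $t\in G_l$ has at most $(1+\epsilon/3)\omega(n)$ indices with $\nu_i(F(t)-F(t_h))>1/2$.

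For $g\in G_h$, the probability that $\nu_i(F(g)-F(0))>1/2$ is at most $CL^{2\bar\alpha}$, by (2.1). We choose $L_\epsilon$ to make this at most $\epsilon/8$. By Hoeffding's inequality, the probability that it happens for more than $\epsilon q/4$ indices at some $g\in G_h$ is at most $2^{dh}e^{-\epsilon^2q/32}$, which tends to 0.

For large $n$ we have $(1+\epsilon/3)\omega(n)+\epsilon q/4<q$. By (4.1), with probability tending to 1, every point of $G_l$ has a $\kappa_1$-stable skeleton in the list.

For an arbitrary $t\in D$, use the skeleton that serves $t_l$. Let $P(t)$ be the projector onto the range of $A(t)^*$. By (2.1), $\|P(t)-P(t_l)\|_2\le n^{-5}$. By (2.2), the trace of $P(t_l)(\mathcal J,\mathcal J)^{-1}$ is at most $k+4k(n-k)\le2n^2$. Hence

$$P(t)(\mathcal J,\mathcal J)\succeq(1-2n^{-3})\,P(t_l)(\mathcal J,\mathcal J),$$

and $\|T\|_{\rm F}^2$ increases by at most $8/n$ between $t_l$ and $t$. The same holds for $S$. The skeleton is therefore $\kappa$-stable at $t$ once $8/n\le\kappa^2-\kappa_1^2$. This proves (b).

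For (a), divide $D$ into $\lceil L/L_1\rceil^d$ cubes and apply (b) with $\epsilon=1$ on each. When $n<n_1$, list all skeletons; each $A(t)$ has a 1-stable one by [4, Theorem 3]. ∎

*Remark 2.* Pivoting anew at each failure can be much worse. Let $k=d=\alpha=1$, and let the only nonzero row of $A(t)$ start as a vector of ones. Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal intervals, and let the $i$th entry decrease linearly to zero during the $i$th interval. This family is 2-regular. Selecting the first largest entry whenever the current skeleton fails uses more than $\sqrt n$ columns, although the last column is 1-stable throughout.

## 5. Application: A global skeleton

The union of the skeletons in Theorem 2 is a global skeleton. However, the Frobenius norm is a restrictive measure when all $k$ directions move at once. In this section we assume regularity only in the spectral norm, which measures the largest principal angle. The sets $\mathcal I$ and $\mathcal J$ in (1.1) may now have more than $k$ elements.

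**Theorem 3.** *Let the family $A(t)$ be $L$-regular in the spectral norm. There are sets $\mathcal I,\mathcal J$, independent of $t$, such that every $A(t)$ has a factorization (1.1) with $\|S\|_{\rm F}\le256\sqrt m$ and $\|T\|_{\rm F}\le256\sqrt n$, and*

$$|\mathcal I|,\ |\mathcal J|\le\begin{cases}C\lceil L\rceil^d\,k,&d<2\alpha,\\ C\lceil L\rceil^d\,k\,(\log k+\omega(n)),&d\ge2\alpha.\end{cases}$$

*Conversely, for fixed $L>0$ and $n/k\to\infty$, there are such families for which any $\mathcal J$ that admits (1.1) for all $t$ has at least $(1-o(1))\lceil cL\rceil^dk\,\omega(n/k)$ elements.*

*Proof.* For the converse, let the row space be the range of the direct sum of $k$ copies of the projector in Lemma 6, each acting on $\lfloor n/k\rfloor$ coordinates. Keep the column space constant. Direct sums preserve regularity in the spectral norm, and $\mathcal J$ must contain a sufficient set in each block.

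For the upper bound, we subdivide $D$ and take the union of the resulting index sets. We may therefore assume that $L$ is a small constant, with $dL^{\bar\alpha}\le2^{-7}$. We construct $\mathcal J$; the construction of $\mathcal I$ is the same.

Let $P(t)$ project onto the range of $A(t)^*$, let $V_0$ be an orthonormal basis of the range of $P(0)$, and put $F(t)=P(t)V_0$. This map is $L$-regular, and $\|F(t)\|_2\le1$. It suffices to find, for each $t$, a left inverse of $F(t)$ that vanishes outside the columns $\mathcal J$ and has Frobenius norm at most $256\sqrt n$. Indeed, multiplying it on the left by $F(t)$ gives a matrix that recovers every vector in the range of $P(t)$ from its entries in $\mathcal J$. The rows of that matrix outside $\mathcal J$, restricted to the columns $\mathcal J$, form $T^*$.

*The case $d<2\alpha$.* For small $L$, Lemma 3 gives $n\times k$ matrices $X_i$ with $\sum\|X_i\|_2^2\le1/8$. Apply Theorem 1 to the block diagonal matrices

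$$B_\rho=\operatorname{diag}\Bigl(V_0^*e_\rho e_\rho^*V_0,\ \sum_iX_i^*e_\rho e_\rho^*X_i,\ 1\Bigr),\qquad\rho=1,\dots,n.$$

Let $\mathcal J$ be the support of the weights, and let $W=\operatorname{diag}(\sqrt{y_\rho})$. Then $|\mathcal J|=O(k)$, $\|W\|_{\rm F}^2\le3n/2$, and $\|WV_0x\|\ge\|x\|$ for all $x$. Lemma 3, with the seminorm $X\mapsto\|WXx\|$, gives

$$\|W(F(t)-V_0)x\|^2\le\sum_i\|WX_ix\|^2\le\|x\|^2/4.$$

Thus $\sigma_k(WF(t))\ge1/2$, and $(WF(t))^\dagger W$ is a left inverse of Frobenius norm at most $\sqrt{6n}$.

*The case $d\ge2\alpha$.* We build the left inverse from independent batches of samples, discarding unfavorable batches as in the golfing scheme of Gross [8]. A batch consists of $s=2^{13}k$ independent indices $\rho_1,\dots,\rho_s$, drawn with probabilities $p_\rho=\|V_0^*e_\rho\|^2/k$. It defines the matrix

$$R=\frac1s\sum_{a=1}^s p_{\rho_a}^{-1}\,V_0^*e_{\rho_a}e_{\rho_a}^*.$$

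We have $\mathbb ER=V_0^*$ and $\mathbb E\|(R-V_0^*)y\|^2\le(k/s)\|y\|^2$. Also, $I-V_0^*F(g)=V_0^*(P(0)-P(g))V_0$ has norm at most $2^{-7}$. Consequently, for fixed $g\in D$, $x\in\mathbb C^k$, and $X\in\mathbb C^{n\times k}$,

$$\mathbb E\|R\|_{\rm F}^2\le2n,\qquad\mathbb E\|RX\|_{\rm F}^2\le2k\|X\|_2^2,\qquad\mathbb E\|(I-RF(g))x\|^2\le2^{-12}\|x\|^2.\tag{5.1}$$

Take $q=\lceil C'(\log k+\omega(n))\rceil$ independent batches $R_1,\dots,R_q$, and let $\mathcal J$ contain all the sampled indices. We apply Lemma 4 with

$$\nu_i(X)=12\sqrt k\,\|R_iX\|_{\rm F},\qquad B=288k^2,\qquad\epsilon=1.$$

Let $h$ be the least integer that the lemma permits, so that $h=O(\log(qk))$, and put $l=\max(h,\lceil\bar\alpha^{-1}\log n\rceil)$. If $C'$ is large, then $dh\le q$ and $2k\,4^{-q/4}\le1/16$. Moreover, with probability at least $1-1/q$, the set

$$\mathcal B(t)=\{i:\nu_i(F(t)-F(t_h))>1\}$$

has at most $q/4$ elements for every $t\in G_l$. (It is empty if $l=h$.)

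Now fix $g\in G_h$ and an arbitrary set $\mathcal B$ of at most $q/4$ batches, and write $M_i=I-R_iF(g)$. We examine the batches outside $\mathcal B$ in order. When $i_1<\dots<i_u$ have been accepted, put

$$H_a=M_{i_u}\cdots M_{i_{a+1}}\quad(0\le a\le u,\ H_u=I),\qquad\Lambda=\sum_{a=1}^uH_aR_{i_a}.$$

Since $H_aR_{i_a}F(g)=H_a-H_{a-1}$, we have $\Lambda F(g)=I-H_0$. The next batch is accepted if doing so preserves the inequalities

$$\sum_{a=0}^u4^{u-a}\|H_a\|_{\rm F}^2\le2k,\qquad\|\Lambda\|_{\rm F}^2\le2^{12}n,\tag{5.2}$$

which hold for $u=0$.

Accepting batch $i$ changes the first sum to $k+4\sum_a4^{u-a}\|M_iH_a\|_{\rm F}^2$. By (5.1), the conditional mean of the second term here is at most $8\cdot2^{-12}k$. It changes $\Lambda$ to $M_i\Lambda+R_i$, whose squared Frobenius norm has conditional mean at most $6n$. By Markov's inequality, the conditional probability of rejection is at most $14\cdot2^{-12}<2^{-8}$.

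The probability of $q/2$ or more rejections is thus at most $2^q2^{-4q}$. There are at most $2^q$ choices of $g$ and $2^q$ choices of $\mathcal B$. Except with probability $2^{-q}$, the process therefore ends with $u\ge q/4$ for all these choices at once. In that case (5.2) yields

$$\|H_0\|_2\le\tfrac14,\qquad\sum_{a\ge1}\|H_a\|_2\le3\sqrt k,\qquad\|\Lambda\|_{\rm F}\le64\sqrt n.$$

Since $1/q+2^{-q}<1$, we can fix batches for which this conclusion and the bound on $\mathcal B(t)$ both hold.

Given $t\in D$, take the matrix $\Lambda$ belonging to $g=t_h$ and $\mathcal B=\mathcal B(t_l)$. Then

$$\|\Lambda(F(t_l)-F(t_h))\|_2\le\frac{3\sqrt k}{12\sqrt k}=\frac14,\qquad\|\Lambda(F(t)-F(t_l))\|_2\le\frac{64\sqrt n}{2^7n}\le\frac14.$$

Hence $\|I-\Lambda F(t)\|_2\le3/4$, and $(\Lambda F(t))^{-1}\Lambda$ is the required left inverse. ∎

## 6. Conclusions

For families of rank-$k$ matrices with Hölder row and column spaces, we have found the worst-case number of skeletons up to a constant factor, and its leading term in the limit of slow variation. Allowing any fixed factor $\kappa>1$ in the bounds of [4] keeps this number bounded when $d<2\alpha$. When $d\ge2\alpha$, it grows like $\log^*n$ or $\log\log n$, and allowing arbitrarily ill-conditioned skeletons does not change that order.

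For global skeletons with $n/k$ large, Theorem 3 is sharp up to constants when $d<2\alpha$, and also when $d\ge2\alpha$ and $\log k=O(\omega(n))$. We do not know whether its term $k\log k$ can be removed in the remaining range, or whether Theorem 2(a) holds with $\kappa=1$. The constants have not been optimized, and the procedures have not been tested numerically.

## References

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1464–1499.

[3] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[4] H. Cheng, Z. Gimbutas, P. G. Martinsson, and V. Rokhlin, *On the compression of low rank matrices*, SIAM J. Sci. Comput., 26 (2005), pp. 1389–1404.

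[5] F. Dai, E. Kosov, and V. Temlyakov, *A survey of sampling discretization of integral and uniform norms*, arXiv:2603.02459, 2026.

[6] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Trans. Algorithms, 12 (2016); arXiv:1107.0088.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[8] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011), pp. 1548–1566.

[9] D. Kressner and H. Y. Lam, *Randomized low-rank approximation of parameter-dependent matrices*, arXiv:2302.12761, 2023.

[10] T. Park and Y. Nakatsukasa, *Low-rank approximation of parameter-dependent matrices via CUR decomposition*, arXiv:2408.05595, 2024.

[11] B. Peherstorfer, D. Butnaru, K. Willcox, and H.-J. Bungartz, *Localized discrete empirical interpolation method*, SIAM J. Sci. Comput., 36 (2014), pp. A168–A192.
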